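\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,braket}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\nq}{\mathfrak{n}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfi}{\bfseries\itshape}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The cost of real-time readout in quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

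\begin{document}
\maketitle

\begin{abstract}
A quantum reservoir has to be measured at every time step, and each measurement disturbs the state that holds its memory. Rewinding, weak measurements and feedback have been proposed as remedies, but it has not been known how well any remedy can perform. We study the number of copies of a black-box reservoir with washout time $\tau$ that are needed to reproduce its undisturbed outputs. At fixed accuracy, and with no restriction on the size of the reservoir, the answer is $\Theta(\sqrt{\tau})$. The lower bound holds for arbitrary quantum protocols, including those that replay past inputs, and already for reservoirs with $\mathcal O(\log\tau)$ qubits. If the copies interact only through classical feedback, the answer is $\Theta(\tau)$, so rewinding is optimal. For a fixed number of qubits, measuring and re-preparing the reservoir at every step still requires $\Theta(\tau)$ copies. In contrast, a new protocol with feedback on all dyadic time scales requires only $\Theta(\log^2\tau)$, which is optimal in real time without entanglement between copies. The main tool is an information--disturbance inequality for adaptive algorithms, derived from the commutation relations of the unitary group.
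\end{abstract}

\section{Introduction}

In quantum reservoir computing (QRC), a time series drives a quantum system and predictions are formed from the expectation values of its observables \citep{fujii2017}. These values have to be estimated by measuring several copies of the system. Since the measurements damage the information that the copies carry about past inputs, the outputs at one time are obtained at the expense of the outputs at later times. This backaction is a basic obstacle to running a quantum reservoir in real time.

One way around it is the feedback protocol, which measures the system completely and reinjects the results at the next step. \citet{gonon2026} proved that recurrent quantum neural networks (RQNNs) operated in this way are universal with linear readouts. Their error bound for $S$ shots and contraction constant $\lambda$ contains a term of order $(1-\lambda)^{-1}S^{-1/2}$, so the number of shots that it calls for grows with the length of the memory. They leave open when feedback should be preferred to the competing protocols.

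In this paper, we give all protocols the same task: to reproduce the outputs of a given reservoir, which they can run but whose dynamics they do not know. We determine how the number of copies must grow with the length of the memory. The answer depends on two things: whether the copies can be entangled with each other, and whether the number of qubits is large or small compared with the logarithm of the memory length.

\subsection{Related Literature}

The rewinding protocol replays the last $\tau$ inputs for each output, where $\tau$ is the washout time, and thus pays a factor $\tau$ \citep{chen2020,mujal2023}. The online protocol of \citet{mujal2023} measures each copy weakly. Their comparison shows that it can improve on rewinding only if the squared measurement strength is at least of order $1/\tau$ and the resulting backaction is harmless. Other proposals use mid-circuit measurements and resets \citep{hu2024}, feedback \citep{kobayashi2024}, or combinations of these tools \citep{monomi2025,murauer2025}. A common framework for monitored reservoirs is given by \citet{morgui2026}. To our knowledge, no lower bound that grows with $\tau$ has been proved for general protocols.

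The closest static problem is shadow tomography, in which many known observables are estimated from copies of one state \citep{aaronson2018,aaronson2019,chen2026}. \citet{sinha2024} estimates $M$ observables from $\mathcal O(\sqrt M\log M/\eps^2)$ copies by collective weak measurements. Our square-root upper bound adapts that algorithm and its analysis to dynamics. Shadow tomography does not suggest a matching lower bound: for $\mathcal O(\log M)$ qubits and fixed accuracy it needs only $\operatorname{polylog}M$ copies. \citet{chen2021} prove a nearly linear lower bound when each copy is measured once and discarded. Here, copies may be revisited indefinitely and the dynamics may be applied to arbitrary states.

Several other ideas enter our proofs. The trade-off between information and disturbance for a single operation on identical qubits is due to \citet{banaszek2001}. \citet{bartlett2006} showed that the lifetime of a quantum reference frame under certain repeated measurements is quadratic in its size. A classical square-root barrier of a similar kind occurs in differential privacy \citep{bun2014}. Our hard reservoirs use the idea of quantum money \citep{wiesner1983}, and no-cloning bounds in the presence of a verifier are known \citep{aaronson2009,ji2018}. Our dyadic schedule is the one used for private counting by \citet{dwork2010} and \citet{chan2011}; see \citet{henzinger2023} for lower bounds in that setting. The use of the Hilbert matrix against triangular sums goes back to \citet{kwapien1970}.

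\subsection{Contributions}

Table~\ref{tab} summarizes the results for one output and root mean square error $\eps$.
\begin{itemize}
\item Our first main result, Theorem~\ref{th:sqrt}, is a square-root law. At fixed accuracy, reading $m\le\tau$ observables costs $\Theta(\sqrt{m\tau})$ uses of the reservoir per time step. The lower bound allows unlimited quantum memory, entanglement, feedback and replay of inputs.
\item Our second main result, Theorem~\ref{th:linear}, shows that protocols acting on one copy at a time cost $\Omega(\tau/\eps^2)$. In the worst case, no combination of weak measurements, resets and classical feedback improves on rewinding by more than a constant factor.
\item For small reservoirs, we construct a multiscale feedback protocol that reduces the cost from order $\tau$ to order $\log^2\tau$, and we prove that both orders are optimal in their classes (Theorems~\ref{th:multi} and~\ref{th:qubit}).
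\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Real-time protocols & Fixed number of qubits & Arbitrary number of qubits\\\hline
Feedback & $\Theta(\tau/\eps^2)$ & unbounded\\
Single-copy & $\Theta(\log^2\tau/\eps^2)$ & $\Theta(\tau/\eps^2)$\\
All & $\Omega(\log\tau/\eps)$,\ \ $\mathcal O(\log^2\tau/\eps^2)$ & $\Omega(\sqrt\tau/\eps)$,\ \ $\mathcal O(\sqrt\tau/\eps^2)$
\end{tabular}
\caption{Optimal worst-case number of copies. The classes are defined in Section~\ref{sec:protocols}.}\label{tab}
\end{table}

The difficulty in the square-root law is that a protocol may interleave different time steps, repair damaged copies, or try to manufacture new ones. Propositions~\ref{prop:clone} and~\ref{prop:disturb} control all these possibilities. Both follow from one commutator identity.

\subsection{Outline}

Section~\ref{sec:back} recalls quantum reservoirs and washout times. Section~\ref{sec:protocols} defines readout protocols and constructs the two that give our upper bounds. Section~\ref{sec:tools} states the information--disturbance inequality, which Section~\ref{sec:large} applies to large reservoirs. Section~\ref{sec:small} treats small reservoirs, and Section~\ref{sec:concl} discusses the scope of the results. The proofs are in the appendices.

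\section{Background on quantum reservoirs and washout times}\label{sec:back}

A {\bfi register} is a system of $\nq$ qubits, of dimension $D=2^{\nq}$. We write $X,Y,Z$ for the Pauli matrices, $Z_i$ for $Z$ acting on qubit $i$, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

A {\bfi quantum reservoir} assigns a quantum channel $\Tc(z)$ on a register to each input value $z$. Given inputs $z_1,\dots,z_T$, we put $\Tc_t=\Tc(z_t)$. The undisturbed states and outputs are
\begin{equation}\label{eq:reservoir}
\rho_t=\Tc_t(\rho_{t-1}),\qquad y_{t,i}=\tr(O_i\rho_t),\qquad 1\le t\le T,\quad 1\le i\le m,
\end{equation}
where the observables $O_i$ have operator norm at most one. A trained scalar linear readout corresponds to $m=1$, in which case we omit the index $i$. By linear interpolation, any finite sequence of channels comes from a continuous map $\Tc$ with scalar inputs. We therefore identify a driven reservoir with its sequence of channels.

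Let $\Tc_{t,s}=\Tc_t\circ\dots\circ\Tc_{s+1}$ and fix an accuracy $\eps\in(0,1]$. The reservoir has {\bfi washout time} $\tau\in\mathbb N$ if
\[
\|\Tc_{s+\tau,s}(H)\|_1\le \tfrac{\eps}{4}\|H\|_1
\]
for all $0\le s\le T-\tau$ and all traceless Hermitian $H$. This is a quantitative form of the echo state property \citep{martinez2023,mujal2023}. For example, if every channel contracts trace distances by $\lambda<1$, one can take $\tau=\lceil\log(4/\eps)/(1-\lambda)\rceil$. Since channels do not increase the trace norm, every traceless Hermitian $H$ satisfies
\begin{equation}\label{eq:w}
\|\Tc_{t,s}(H)\|_1\le w_{t-s}\|H\|_1,\qquad w_k:=4^{-\lfloor k/\tau\rfloor},\qquad \sum_{k\ge0}w_k^2\le\sum_{k\ge0}w_k=\frac{4\tau}{3}.
\end{equation}

\section{Readout protocols}\label{sec:protocols}

\paragraph{Calls and cost.}
A {\bfi protocol} is a quantum algorithm that knows $\nq,\tau,\eps,T,\rho_0$ and the observables, and has access to the reservoir through {\bfi calls}. A call applies one of the channels $\Tc_t$ to a register. Between calls, the protocol applies arbitrary quantum instruments to a workspace of any finite size. Each choice, including the index $t$ of the next call, may depend on the {\bfi transcript} of earlier outcomes. Formally, a protocol is a finite decision tree, which may depend on an independent random seed. The seed is part of the transcript, and sums over transcripts include integration over it.

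The protocol returns estimates $\hat y_{t,i}$. It has {\bfi accuracy} $\eps$ if
\[
\E[(\hat y_{t,i}-y_{t,i})^2]\le\eps^2
\]
for all $t$, all $i$ and all reservoirs with washout time $\tau$. It has {\bfi cost} $K$ if it makes at most $KT$ calls.

\paragraph{Classes of protocols.}
A {\bfi real-time} protocol with cost $K$ works in rounds. In round $t$ it applies $\Tc_t$ simultaneously to at most $K$ registers, and it announces the $\hat y_{t,i}$ before round $t+1$. Thus $K$ is the number of copies of the reservoir, and inputs are never stored.

In a {\bfi single-copy} protocol, the workspace consists of registers that start in a product state, and each instrument acts on one register. Classical memory and communication are unlimited. This class contains restarting, rewinding, weak measurements, mid-circuit measurements, resets, and gates controlled by earlier outcomes on any of the copies.

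A {\bfi feedback} protocol is a real-time single-copy protocol that discards all registers at the end of each round and prepares new ones from the transcript. As in the RQNNs of \citet{gonon2026}, all its memory is classical.

\paragraph{Rewinding.}
Let $m=1$. For each $t$, start $\lceil4/\eps^2\rceil$ registers in the state $\rho_0$ at time $\max(t-\tau,0)$, run them until time $t$, and average the measured values of $O$. The bias and the standard deviation are each at most $\eps/2$. Running the overlapping windows side by side gives a real-time single-copy protocol with cost at most $5\tau/\eps^2$.

\paragraph{The collective protocol.}
Start $K$ registers in the state $\rho_0$ and run them without resets. Let $\bar O_i$ be the average of $O_i$ over the registers. In each round, and for each $i$, repeat the following $S$ times: prepare an ancilla qubit in $\ket{+}$, apply $\exp(-\frac{\I}{2}Z\otimes\bar O_i)$, and measure $Y$ on the ancilla. Clip the mean outcome to $[-\sin1,\sin1]$ and return its arcsine. Up to the choice of angles, this is the measurement of \citet{sinha2024}.

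\paragraph{The multiscale feedback protocol.}
Fix a schedule that assigns to each $t\ge1$ an earlier time $t^-\ge0$. The protocol computes Hermitian matrices $\hat\rho_t$ of trace one, starting from $\hat\rho_0=\rho_0$. Once $\hat\rho_{t^-}=\sum_j\lambda_j\ket{u_j}\bra{u_j}$ has been computed and diagonalized, it starts $S$ independent experiments. Each draws $j$ with probability $|\lambda_j|/\|\hat\rho_{t^-}\|_1$, prepares $u_j$, and runs the reservoir unobserved until time $t$. It then measures a uniformly random Pauli string $P\ne\Id$, with outcome $o=\pm1$. The matrix $\hat\rho_t$ is the average over the $S$ experiments of
\begin{equation}\label{eq:estimator}
\frac{\Id}{D}+\|\hat\rho_{t^-}\|_1\sgn(\lambda_j)\,\frac{D^2-1}{D}\,o\,P,
\end{equation}
and $\hat y_{t,i}=\tr(O_i\hat\rho_t)$. The schedule $t^-=t-1$ gives a feedback protocol. The {\bfi dyadic schedule} is
\[
t^-=t-\gcd(t,2^J),\qquad J=\lceil\log_2\tau\rceil .
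\]
It closes feedback loops of lengths $1,2,4,\dots,2^J$ at the same time.

\section{Optimal readout costs}

The lower bounds for large reservoirs rest on the following mechanism. We build a reservoir whose state at each time can be neither cloned nor repaired once a later step has rejected it. Reading an output from $k$ copies then destroys about $1/(k\eps^2)$ of them on average. A stock of $k$ copies therefore lasts for about $k^2\eps^2$ steps, and it has to last for $\tau$ steps. We first prove the inequalities that make this precise.

\subsection{Information and disturbance for adaptive algorithms}\label{sec:tools}

Let $\Xc$ be a finite set, let $d\ge2$, and let $g=(g_x)_{x\in\Xc}$ be independent Haar-distributed elements of $U(d)$. Define isometries $\C^\Xc\to\C^\Xc\otimes\C^d$ by
\[
W_j=\sum_{x\in\Xc}\ket{x}\bra{x}\otimes g_x\ket{j},\qquad j=0,\dots,d-1.
\]
Consider an adaptive algorithm that depends on $g$ only through two operations, which it may use in any order on subsystems of its choice. An {\bfi issue} applies $W_0$. A {\bfi test} applies the instrument with Kraus operators $W_0^*,\dots,W_{d-1}^*$, and is passed if the outcome is $0$. Let $I$, $R$ and $F$ be the numbers of issues, passed tests and failed tests.

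The first statement is a no-cloning bound, in the form that we need. Its proof is in Appendix~\ref{app:clone}.

\begin{proposition}\label{prop:clone}
If the algorithm makes at most $Q$ tests, then $\E[(R-I)_+]\le Q(Q+1)/(d-1)$.
\end{proposition}

When $|\Xc|=1$ and $d=2$, an issue supplies a copy of the random qubit $v=g\ket0$, and a test checks a qubit against $v$. The next statement, proved in Appendix~\ref{app:disturb}, says that an algorithm cannot learn about $v$ and return all its copies intact.

\begin{proposition}\label{prop:disturb}
Let $|\Xc|=1$, $d=2$ and $0<\delta\le1/8$. If the algorithm returns $\hat y$ with $\E[(\hat y-\bra{v}Z\ket{v})^2]\le\delta^2$, then
\[
(6\,\E[R]+1)\,\E[F]+\E[(I-R)_+]\ge\frac1{64\,\delta^2}.
\]
\end{proposition}

\subsection{Readout bounds for large reservoirs}\label{sec:large}

We can now state the square-root law. The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

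\begin{theorem}\label{th:sqrt}
\emph{(i)} For all $\nq,m,\tau,T$ and $\eps\in(0,1]$, the collective protocol with $S=\lceil36/\eps^2\rceil$ and
\[
K=\lceil40\sqrt{m\tau}/\eps^2\rceil
\]
has accuracy $\eps$.

\emph{(ii)} Let $\eps\le1/200$, $m\le\tau\le T$, $\nq\ge m+28\log_2(\tau/\eps)$ and $O_i=Z_i$. Every protocol with accuracy $\eps$, whether or not it works in real time, has cost
\[
K\ge\frac{\sqrt{m\tau}}{1024\,\eps}.
\]
\end{theorem}

The observables in (ii) commute and act on single qubits. The cost is thus caused by the dynamics, and not by an incompatibility between the outputs at a given time.

The collective protocol couples the copies through a common ancilla. The next theorem, proved in Appendix~\ref{app:linear}, shows that some quantum interaction between copies is necessary.

\begin{theorem}\label{th:linear}
Let $m=1$, $O=Z_1$, $\eps\le1/200$ and $2\le\tau\le T$.

\emph{(i)} If $\nq\ge1+28\log_2(\tau/\eps)$, every single-copy protocol with accuracy $\eps$, whether or not it works in real time, has cost
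\[
K\ge\frac{\tau}{4000\,\eps^2}.
\]

\emph{(ii)} For every $\nq$, every feedback protocol with accuracy $\eps$ has cost $K\ge2^{\nq/4}/21$.
\end{theorem}

These theorems also apply outside reservoir computing. Any sequence of $T$ channels has washout time $T+1$, and the lower bounds apply with $\tau=T$. Hence estimating one observable to fixed accuracy along a trajectory of $T$ unknown channels takes $\Theta(T^{3/2})$ calls in general, and $\Theta(T^2)$ calls for single-copy algorithms. The lower bounds also hold for strictly contractive channels, as explained in Appendix~\ref{app:chain}.

\subsection{Readout bounds for small reservoirs}\label{sec:small}

The state of a small reservoir can be estimated and prepared again. Ordinary feedback does so at every step, so that the errors of $\tau$ estimates accumulate. Under the dyadic schedule, the information in each output has passed through only about $\log_2\tau$ estimates. Appendix~\ref{app:multi} turns this into the following bounds.

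\begin{theorem}\label{th:multi}
For a suitable $S$, the multiscale feedback protocol satisfies $\E[\|\hat\rho_t-\rho_t\|_1^2]\le\eps^2$ for all $t$, and so has accuracy $\eps$ for any number of observables. Its cost is at most
\[
6\cdot32^{\nq}\,\frac{\tau}{\eps^2}\quad\text{for the schedule }t^-=t-1,\qquad
5\cdot32^{\nq}\,\frac{(\log_2\tau+3)^2}{\eps^2}\quad\text{for the dyadic schedule.}
\]
\end{theorem}

For fixed $\nq$, both bounds are optimal in $\tau$ and in $\eps$. The proof, in Appendix~\ref{app:qubit}, uses only one qubit rotated about the $X$-axis, which is the elementary gate of an RQNN.

\begin{theorem}\label{th:qubit}
Let $\nq\ge1$, $m=1$, $O=Z_1$, $\eps\le1/4$ and $\tau\le T$. A real-time protocol with accuracy $\eps$ has cost $K\ge\log\tau/(18\eps)$. If it is single-copy, then $K\ge\log^2\tau/(316\eps^2)$. If it is a feedback protocol, then $K\ge\tau/(16\eps^2)$.
\end{theorem}

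Together, the results locate the boundary between small and large reservoirs; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:threshold}
Fix $\eps\le1/200$, $m=1$ and $O=Z_1$. Let $\tau\to\infty$, with $T\ge\tau$ and $\nq=\nq(\tau)$. The optimal real-time cost is $\tau^{o(1)}$ if and only if $\nq=o(\log\tau)$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Measurement backaction has a cost that no readout protocol can remove. For general reservoirs, the number of copies grows as the square root of the washout time, and it grows linearly unless the copies are coupled coherently. Classical feedback is most useful for small reservoirs, where applying it on many time scales lowers the cost exponentially.

The lower bounds are worst-case statements about reproducing a prescribed black-box reservoir. They do not exclude cheaper readouts of particular devices, or of devices whose dynamics are known. Nor do they apply when the monitored dynamics are themselves accepted as the model, as in \citet{hu2024} and \citet{morgui2026}, or when a circuit is designed for a known target, as in \citet{gonon2026}. Rather, they show what it costs to carry the performance of an ideal, unmeasured reservoir over to an experiment.

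Two gaps remain, both in the last row of Table~\ref{tab}. For large reservoirs we have determined the dependence on $\tau$ and $m$, but the dependence on the accuracy lies between $\eps^{-1}$ and $\eps^{-2}$. For a fixed number of qubits, we do not know whether entanglement between copies improves on $\log^2\tau/\eps^2$. It would also be useful to know which regime describes disordered spin reservoirs.

\begin{thebibliography}{99}\small

\bibitem[Aaronson(2009)]{aaronson2009} S.~Aaronson. Quantum copy-protection and quantum money. In \emph{CCC}, 2009.

\bibitem[Aaronson(2018)]{aaronson2018} S.~Aaronson. Shadow tomography of quantum states. In \emph{STOC}, 2018.

\bibitem[Aaronson and Rothblum(2019)]{aaronson2019} S.~Aaronson and G.~N. Rothblum. Gentle measurement of quantum states and differential privacy. In \emph{STOC}, 2019.

\bibitem[Banaszek and Devetak(2001)]{banaszek2001} K.~Banaszek and I.~Devetak. Fidelity trade-off for finite ensembles of identically prepared qubits. \emph{Phys. Rev. A}, 64:052307, 2001.

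\bibitem[Bartlett et~al.(2006)]{bartlett2006} S.~D. Bartlett, T.~Rudolph, R.~W. Spekkens, and P.~S. Turner. Degradation of a quantum reference frame. \emph{New J. Phys.}, 8:58, 2006.

\bibitem[Braunstein and Caves(1994)]{braunstein1994} S.~L. Braunstein and C.~M. Caves. Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.}, 72:3439, 1994.

\bibitem[Bun et~al.(2014)]{bun2014} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Chan et~al.(2011)]{chan2011} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem[Chen et~al.(2020)]{chen2020} J.~Chen, H.~I. Nurdin, and N.~Yamamoto. Temporal information processing on noisy quantum computers. \emph{Phys. Rev. Applied}, 14:024065, 2020.

\bibitem[Chen et~al.(2021)]{chen2021} S.~Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.

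\bibitem[Chen et~al.(2026)]{chen2026} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[Dwork et~al.(2010)]{dwork2010} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Fujii and Nakajima(2017)]{fujii2017} K.~Fujii and K.~Nakajima. Harnessing disordered-ensemble quantum dynamics for machine learning. \emph{Phys. Rev. Applied}, 8:024030, 2017.

\bibitem[Gill and Levit(1995)]{gill1995} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Gonon et~al.(2026)]{gonon2026} L.~Gonon, R.~Mart\'inez-Pe\~na, and J.-P. Ortega. Feedback-driven recurrent quantum neural network universality. In \emph{ICLR}, 2026. arXiv:2506.16332.

\bibitem[Henzinger et~al.(2023)]{henzinger2023} M.~Henzinger, J.~Upadhyay, and S.~Upadhyay. Almost tight error bounds on differentially private continual counting. In \emph{SODA}, 2023.

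\bibitem[Hu et~al.(2024)]{hu2024} F.~Hu et~al. Overcoming the coherence time barrier in quantum machine learning on temporal data. \emph{Nat. Commun.}, 15:7491, 2024.

\bibitem[Ji et~al.(2018)]{ji2018} Z.~Ji, Y.-K. Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

\bibitem[Kobayashi et~al.(2024)]{kobayashi2024} K.~Kobayashi, K.~Fujii, and N.~Yamamoto. Feedback-driven quantum reservoir computing for time-series analysis. \emph{PRX Quantum}, 5:040325, 2024.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kwapien1970} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.

\bibitem[Mart\'inez-Pe\~na and Ortega(2023)]{martinez2023} R.~Mart\'inez-Pe\~na and J.-P. Ortega. Quantum reservoir computing in finite dimensions. \emph{Phys. Rev. E}, 107:035306, 2023.

\bibitem[Monomi et~al.(2025)]{monomi2025} T.~Monomi, W.~Setoyama, and Y.~Hasegawa. Feedback-enhanced quantum reservoir computing with weak measurements. arXiv:2503.17939, 2025.

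\bibitem[Morgu\'i-Sancho et~al.(2026)]{morgui2026} O.~Morgu\'i-Sancho, G.~Manzano, G.~L. Giorgi, and R.~Zambrini. General theory of monitored quantum reservoir computing. arXiv:2607.14311, 2026.

\bibitem[Mujal et~al.(2023)]{mujal2023} P.~Mujal, R.~Mart\'inez-Pe\~na, G.~L. Giorgi, M.~C. Soriano, and R.~Zambrini. Time-series quantum reservoir computing with weak and projective measurements. \emph{npj Quantum Inf.}, 9:16, 2023.

\bibitem[Murauer et~al.(2025)]{murauer2025} J.~Murauer, R.~Krishnakumar, S.~Tornow, and M.~Geierhos. Feedback connections in quantum reservoir computing with mid-circuit measurements. arXiv:2503.22380, 2025.

\bibitem[O'Donnell(2014)]{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Sinha(2024)]{sinha2024} P.~Sinha. Dimension independent and computationally efficient shadow tomography. arXiv:2411.01420, 2024.

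\bibitem[Wiesner(1983)]{wiesner1983} S.~Wiesner. Conjugate coding. \emph{SIGACT News}, 15(1):78--88, 1983.

\end{thebibliography}

\appendix
\section*{Appendix}

In the lower bounds we may add to the transcript any information that the algorithm then ignores. We therefore assume that prepared states are pure and that each outcome of an instrument has a single Kraus operator. The integrations by parts that relate estimation errors to derivatives of likelihoods follow the proof of the van Trees inequality \citep{gill1995}.

\section{Proofs for Section~\ref{sec:tools}}

\subsection{A commutator identity}

Keep discarded systems in the workspace. For each complete transcript $h$, the final unnormalized state $\chi_h(g)$ is obtained from a fixed vector by applying fixed matrices, $I_h$ factors $W_0$, $R_h$ factors $W_0^*$, and $F_h$ factors $W_j^*$ with $j\ge1$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm with respect to $g$. Then $\P(h\mid g)=|\chi_h(g)|^2$ and $\P(h)=\|\chi_h\|^2$.

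For anti-Hermitian $A$, let $\partial_{x,A}$ be the derivative along $g_x\mapsto g_xe^{sA}$ at $s=0$. Extend it complex-linearly to all $d\times d$ matrices $A$. These operators obey the product rule, and by invariance of the Haar measure $\int\partial_{x,A}f\,\mathrm dg=0$. Moreover,
\begin{equation}\label{eq:rules}
\partial_{x,A}g_x=g_xA,\quad \partial_{x,A}g_x^*=-Ag_x^*,\quad
\partial_{x,A}\bar f=-\overline{\partial_{x,A^*}f},\quad
[\partial_{x,A},\partial_{x,B}]=\partial_{x,[A,B]}.
\end{equation}
Indeed, each rule holds for anti-Hermitian matrices and is complex-linear in them. In particular, the $L^2$ adjoint of $\partial_{x,A}$ is $\partial_{x,A^*}$. For $j\ge1$ put
\[
\partial^+_{x,j}=\partial_{x,\ket0\bra j},\qquad \partial^-_{x,j}=\partial_{x,\ket j\bra0},\qquad
\Gamma_h^\pm=\sum_{x\in\Xc}\sum_{j=1}^{d-1}\|\partial^\pm_{x,j}\chi_h\|^2 .
\]
The identity in the next lemma is of Bochner--Kodaira type. The inequality relates one of its terms to the number of failed tests.

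\begin{lemma}\label{lem:comm}
There are numbers $b_h\ge0$ with $\sum_hb_h=\E[F]$ such that
\[
\Gamma_h^+\le R_hb_h,\qquad
\Gamma_h^-=\Gamma_h^++\big((d-1)(I_h-R_h)+F_h\big)\P(h).
\]
\end{lemma}

\begin{proof}
Since $\partial^+_{x,j}$ and $\partial^-_{x,j}$ are adjoint to each other, \eqref{eq:rules} gives
\[
\|\partial^-_{x,j}\chi_h\|^2-\|\partial^+_{x,j}\chi_h\|^2
=\big\langle\chi_h,\ (\partial_{x,\ket0\bra0}-\partial_{x,\ket j\bra j})\chi_h\big\rangle .
\]
For $0\le j,k<d$, the operator $\sum_x\partial_{x,\ket j\bra j}$ multiplies $W_k$ by $\delta_{jk}$ and $W_k^*$ by $-\delta_{jk}$. By the product rule,
\[
\sum_x\partial_{x,\ket0\bra0}\chi_h=(I_h-R_h)\chi_h,\qquad
\sum_x\sum_{j\ge1}\partial_{x,\ket j\bra j}\chi_h=-F_h\chi_h .
\]
Summing over $x$ and $j\ge1$ proves the identity.

Next, let $P_x=\ket x\bra x$. By \eqref{eq:rules},
\[
\partial^+_{x,j}W_0=0,\qquad \partial^+_{x,j}W_k^*=-\delta_{k0}P_xW_j^* .
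\]
Thus $\partial^+_{x,j}$ acts only on passed tests. Let $\nu$ be a node of the decision tree at which a test is made, and let $\chi_\nu(g)$ be the unnormalized state just before it. If $h$ passes this test, write $\chi_h=M_{h,\nu}W_0^*\chi_\nu$, where $M_{h,\nu}(g)$ collects the later operations. Then
\[
\partial^+_{x,j}\chi_h=-\sum_\nu M_{h,\nu}P_xW_j^*\chi_\nu ,
\]
where the sum runs over the $R_h$ tests passed by $h$. The Cauchy--Schwarz inequality gives $\Gamma^+_h\le R_hb_h$ with
\[
b_h=\sum_\nu\sum_x\sum_{j\ge1}\|M_{h,\nu}P_xW_j^*\chi_\nu\|^2 .
\]
For fixed $\nu$ and $g$, the continuation of the algorithm after a pass is an instrument. Hence $\sum_hM_{h,\nu}^*M_{h,\nu}=\Id$, the sum being over the transcripts that pass at $\nu$. It follows that
\[
\sum_hb_h=\sum_\nu\sum_{j\ge1}\|W_j^*\chi_\nu\|^2=\E[F].\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clone}}\label{app:clone}

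\begin{proof}
As $\Gamma_h^-\ge0$ and $R_h\le Q$, Lemma~\ref{lem:comm} gives
\[
(d-1)(R_h-I_h)\P(h)\le Qb_h+F_h\P(h).
\]
Sum over the transcripts with $R_h>I_h$ and use $\E[F]\le Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disturb}}\label{app:disturb}

\begin{proof}
We omit the indices $x$ and $j$. Let $y=\bra0g^*Zg\ket0$ and $\zeta=\bra0g^*Zg\ket1$. Then $y$ is uniform on $[-1,1]$ and $|\zeta|^2=1-y^2$. With $p_h=|\chi_h|^2$, the rules \eqref{eq:rules} give
\[
\partial^+y=-\bar\zeta,\qquad\partial^+\zeta=2y,\qquad
|\partial^+p_h|\le|\chi_h|\big(|\partial^+\chi_h|+|\partial^-\chi_h|\big).
\]
The estimate is a number $\hat y_h$ determined by the transcript. Since $\partial^+[(y-\hat y_h)\zeta p_h]$ has integral zero,
\[
\int(1-y^2)p_h\,\mathrm dg=\int(y-\hat y_h)\big(2yp_h+\zeta\,\partial^+p_h\big)\,\mathrm dg .
\]
Sum this over $G=\{h:R_h\le6\,\E[R]\}$. By Markov's inequality, $\P(G^c)\le1/6$, so the left side sums to at least $2/3-1/6=1/2$. The Cauchy--Schwarz inequality on the right gives
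\[
\frac12\le2\delta+\delta\Big(\sum_{h\in G}\Gamma_h^+\Big)^{1/2}+\delta\Big(\sum_{h\in G}\Gamma_h^-\Big)^{1/2}.
\]
By Lemma~\ref{lem:comm}, both sums are at most $\Sigma=(6\,\E[R]+1)\E[F]+\E[(I-R)_+]$. As $\delta\le1/8$, we obtain $1/4\le2\delta\sqrt\Sigma$, which is the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:large}}

\subsection{Proof of Theorem~\ref{th:sqrt}(i)}\label{app:upper}

\begin{proof}
We use the phase kickback argument of \citet{sinha2024}. No operation depends on earlier outcomes. To find the law of $\hat y_{t,i}$, we may therefore trace out the ancilla after each earlier use. The $S$ uses belonging to an earlier readout $(s,j)$ then apply the same unitary $e^{-\I\delta_{s,j}O_j}$ to every register. The angles $\delta_{s,j}$ are independent, and each is a sum of $S$ uniform signs divided by $2K$. Thus
\[
\E[\delta_{s,j}]=0,\qquad\E[\delta_{s,j}^2]=\beta:=\frac{S}{4K^2},\qquad\E[\delta_{s,j}^4]\le3\beta^2 .
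\]
Given the angles, the state just before readout $(s,j)$ has the form $\sigma_{s,j}^{\otimes K}$, where $\sigma_{s,j}$ depends only on earlier angles. By Taylor's formula, the next unitary changes $\sigma_{s,j}$ by $-\I\delta_{s,j}[O_j,\sigma_{s,j}]+H_{s,j}$. Here $H_{s,j}$ is traceless and Hermitian, and $\|H_{s,j}\|_1\le2\delta_{s,j}^2$. By linearity,
\[
\sigma_{t,i}-\rho_t=\sum_{(s,j)\text{ before }(t,i)}\Tc_{t,s}\big(-\I\delta_{s,j}[O_j,\sigma_{s,j}]+H_{s,j}\big).
\]
Take the trace against $O_i$ and use \eqref{eq:w}. The commutator terms are martingale differences bounded by $2w_{t-s}|\delta_{s,j}|$. The remaining terms have $L^2$ norms at most $2\sqrt3\,\beta w_{t-s}$. Put $\kappa^2=\frac43m\tau\beta$, so that $\kappa^2\le37\eps^2/4800\le\eps^2/100$. Then
\[
\E\big[(\tr(O_i\sigma_{t,i})-y_{t,i})^2\big]^{1/2}\le2\kappa+2\sqrt3\,\kappa^2\le\eps/4 .
\]

The readout $(t,i)$ commutes with $\bar O_i$, so its law is unchanged if $\bar O_i$ is measured first. The outcome $u\in[-1,1]$ of that measurement differs from $\tr(O_i\sigma_{t,i})$ by at most $K^{-1/2}\le\eps/6$ in $L^2$. Given $u$, the $S$ ancilla outcomes are independent signs with mean $\sin u$. The clipped arcsine is $2$-Lipschitz, so $\hat y_{t,i}$ differs from $u$ by at most $2S^{-1/2}\le\eps/3$ in $L^2$. The three errors add up to less than $\eps$.
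\end{proof}

\subsection{Construction of the hard reservoirs}\label{app:chain}

Let $d=2^{\lfloor(\nq-m)/2\rfloor}$ and $L+1=2^{\nq-m}/d$, so that $L+1\ge d$. Write the register as $\C^{2^m}\otimes\C^{L+1}\otimes\C^d$. The basis vectors of the second factor are the {\bfi labels} $r=0,\dots,L$.

A {\bfi stage} consists of a product $v=v_1\otimes\dots\otimes v_m$ of qubit states and of unit vectors $a_{x,r}\in\C^d$, called {\bfi keys}, for $x\in\{0,1\}^m$ and $0\le r\le L$. Its {\bfi tokens} are the orthonormal vectors
\[
\psi_r=\sum_{x\in\{0,1\}^m}\langle x|v\rangle\,\ket x\otimes\ket r\otimes a_{x,r},\qquad r=1,\dots,L.
\]
Let $\Pi$ be the projection onto their span. Draw $\tau$ independent stages, with laws specified later, and let $\Pi_1,\dots,\Pi_\tau$ be their projections. With $\rho_\perp$ the all-zero basis state, define the {\bfi chain}
\begin{equation}\label{eq:chain}
\Tc_1(\rho)=\tr(\rho)\frac{\Pi_1}L,\qquad
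\Tc_{t+1}(\rho)=\tr(\Pi_t\rho)\frac{\Pi_{t+1}}L+\tr\big((\Id-\Pi_t)\rho\big)\rho_\perp,\quad 1\le t<\tau .
\end{equation}
Its undisturbed states are $\rho_t=\Pi_t/L$, and $y_{t,i}=\bra{v_i}Z\ket{v_i}$ with $v_i$ taken from stage $t$.

We implement a call of $\Tc_{t+1}$ as follows. It first performs a {\bfi verification} for stage $t$, that is, it measures $\{\Pi_t,\Id-\Pi_t\}$ and discards the register. If the outcome is $\Pi_t$, the verification is passed and a token of stage $t+1$ with a uniformly random label in $\{1,\dots,L\}$ is issued. Otherwise $\rho_\perp$ is prepared. A call of $\Tc_1$ always issues a token of stage $1$.

Put $Q=\lceil2\tau^2/\eps^4\rceil$. If $\eps\le1/200$ and $\nq\ge m+28\log_2(\tau/\eps)$, then $\log_2d\ge13+12\log_2(\tau/\eps)$, and so
\begin{equation}\label{eq:d}
d\ge300\,Q^3 .
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that a protocol has accuracy $\eps$ and cost $K\le\tau/\eps^2$ on a horizon $T\ge\tau$. Then there is an algorithm for the random chain \eqref{eq:chain} that makes at most $Q$ calls, makes at most $2K\tau$ calls in expectation, and satisfies $\E[(\hat y_{t,i}-y_{t,i})^2]\le2\eps^2$ for all $t,i$. The expectations include the choice of the chain. If the protocol is single-copy, so is the algorithm.
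\end{lemma}

\begin{proof}
Fill the horizon with independent chains, cutting off the last one if necessary. Any $\tau$ consecutive channels include a constant channel, so this reservoir has washout time $\tau$. Some complete chain receives at most $KT/\lfloor T/\tau\rfloor\le2K\tau$ calls in expectation. The algorithm places the given chain at that position, draws the others as part of its seed, and runs the protocol. If a $(Q+1)$-th call to the given chain is requested, it stops and returns zeros. This happens with probability at most $2K\tau/Q\le\eps^2$, and then the squared error is at most one.
\end{proof}

For this algorithm, let $k_t$ be the expected number of issued tokens of stage $t$, and put $k_{\tau+1}=0$. Each token requires a call, so
\begin{equation}\label{eq:budget}
\sum_{t=1}^\tau k_t\le2K\tau .
\end{equation}
To study one stage $t$, we regard the other stages as part of the seed. The algorithm then depends on stage $t$ only through at most $Q$ issues and verifications. If $I$ is the number of issues and $R$ the number of passed verifications, then
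\begin{equation}\label{eq:flow}
\E[I]=k_t,\qquad\E[R]=k_{t+1}.
\end{equation}

The construction can also be made strictly contractive. For $\tau\ge2$, let $\lambda=1-1/\tau$ and replace each $\Tc_t$ by $\lambda\Tc_t+(1-\lambda)\tr(\cdot)\rho_\perp$. This channel is $\lambda$-contractive and can be simulated with at most one call. Within each chain, the outputs become $\lambda^ty_{t,i}+1-\lambda^t$, with $\lambda^t\ge1/4$. The lower bounds below therefore hold for such reservoirs with $\eps$ replaced by $4\eps$.

\subsection{Proof of Theorem~\ref{th:sqrt}(ii)}\label{app:lower}

\begin{proof}
We may assume $K\le\tau/\eps^2$, since otherwise the bound holds. Choose all qubit states and keys independently and uniformly from the unit spheres, apply Lemma~\ref{lem:reduce}, and fix a stage $t$.

Write $a_{x,r}=g_{x,r}\ket0$ with independent Haar unitaries. In the notation of Section~\ref{sec:tools}, with $\Xc=\{0,1\}^m\times\{0,\dots,L\}$, we have $\psi_r=W_0(v\otimes\ket r)$. We carry out a verification in three steps, stopping at the first failure:
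\begin{enumerate}
\item Apply the test $(W_j^*)_j$.
\item Check that the label is not $0$.
\item Test the $m$ qubits in turn against $v_1,\dots,v_m$.
\end{enumerate}
Let $R_0$ count the passes of the first step. For $1\le i\le m$, let $R_i$ and $F_i$ count the passes and failures of the test of qubit $i$. Then
\[
R\le R_i\le R_0,\qquad\sum_{i=1}^mF_i\le R_0-R .
\]

First regard $v$ as part of the seed. Proposition~\ref{prop:clone} and \eqref{eq:d} give
\[
\E[(R_0-I)_+]\le\eta:=\frac{Q(Q+1)}{d-1}\le\frac1{18Q}.
\]
Let $\Delta=k_t-k_{t+1}$. Using \eqref{eq:flow}, we obtain
\[
\E[R_i]\le k_t+\eta,\qquad\sum_{i=1}^m\E[F_i]\le\Delta+\eta,\qquad
\E[(I-R_i)_+]\le\E[(I-R)_+]\le\Delta+\eta .
\]

Next regard everything except $v_i$ as part of the seed. Each issue then uses one copy of $v_i$, and Proposition~\ref{prop:disturb} applies with $\delta^2=2\eps^2$. Summing over $i$ gives
\[
(6k_t+6\eta+1+m)(\Delta+\eta)\ge\frac m{128\,\eps^2}.
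\]
We have $6\eta+1+m\le3m$. Since $k_t\le Q$, we also have $(6k_t+3m)\eta\le m/2\le m/(256\eps^2)$. Therefore
\[
(6k_t+3m)(k_t-k_{t+1})\ge\frac m{256\,\eps^2},\qquad t=1,\dots,\tau .
\]
In particular, $k_t>k_{t+1}$, so $k_t(k_t-k_{t+1})\le k_t^2-k_{t+1}^2$. Summing from $t$ to $\tau$ yields
\[
6k_t^2+3mk_t\ge\frac{m(\tau+1-t)}{256\,\eps^2}.
\]
For $t\le\lceil\tau/2\rceil$, it follows that $k_t^2\ge m\tau/(6144\eps^2)$ or $k_t\ge\tau/(3072\eps^2)$. As $m\le\tau$ and $\eps\le1/12$, both cases give $k_t\ge\sqrt{m\tau}/(256\eps)$. Inserting this into \eqref{eq:budget} proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}\label{app:linear}

We use Bonami's lemma \citep[Chapter~9]{odonnell2014}: a real polynomial $\ell$ of degree at most $k$ in independent uniform signs satisfies $\E[\ell^4]\le9^k\E[\ell^2]^2$. For $k=4$ and $\ell\ge0$, H\"older's inequality then gives
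\begin{equation}\label{eq:bonami}
\E[\ell^2]^{1/2}\le81\,\E[\ell].
\end{equation}

\begin{proof}[Proof of (i)]
We may assume $K\le\tau/\eps^2$. In each stage take $v=\sqrt p\ket0+\sqrt{1-p}\ket1$, with $p$ uniform on $[0,1]$, and take the keys independent and uniform in $\{\pm d^{-1/2}\}^d$. Apply Lemma~\ref{lem:reduce} and fix a stage $t$. Since $y_t=2p-1$, the algorithm provides an estimate $\hat p\in[0,1]$ with $\E[(\hat p-p)^2]\le\eps^2/2$. We shall prove
\begin{equation}\label{eq:loss}
\E[I-R]\ge\frac1{1000\,\eps^2}.
\end{equation}
By \eqref{eq:flow}, this gives $k_t\ge(\tau+1-t)/(1000\eps^2)$, and (i) follows from \eqref{eq:budget}.

\medskip\noindent\emph{Step 1: a token can be redeemed only in its own register.}
Record the label of each issued token. Let each verification first measure and record the label $r'$ of the register. It is then passed with probability $|\langle\psi_{r'}|u\rangle|^2$, where $u$ is the state after this measurement and $\psi_0:=0$. Given $p$, the keys and the transcript, the registers are in a product of pure states.

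A \emph{run} starts when a token is issued into a register. It ends when that register is next verified, receives another token or is discarded, or when the algorithm stops. A verification is \emph{proper} if it ends a run and the measured label equals the label issued in that run. Let $\P_1$ be the modified process in which labels are drawn without replacement and improper verifications always fail.

For a run with token $\psi$, let $M$ be the product of the Kraus operators applied to its register, including the label projection of a final verification. Every partial or complete transcript has likelihood
\begin{equation}\label{eq:factor}
\P_1(h\mid p,\text{keys})=c_h\prod_{\text{runs}}\ell,\qquad
\ell=\begin{cases}
|\bra\psi M\ket\psi|^2&\text{after a passed verification},\\
|M\psi|^2-|\bra\psi M\ket\psi|^2&\text{after a failed proper verification},\\
|M\psi|^2&\text{otherwise}.
\end{cases}
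\end{equation}
The number $c_h$ and the matrices $M$ depend only on $h$. Each factor $\ell$ is a nonnegative polynomial of degree at most four in the signs of the two keys with the label of that run.

Consider an improper verification under $\P_1$, and condition on $p$ and on the transcript up to its measured label $r'\ne0$. By \eqref{eq:factor}, keys with different labels remain independent. The state $u$ does not involve the keys with label $r'$. These keys have density $\ell/\E[\ell]$ with respect to uniform signs, where $\ell=1$ if $r'$ has not been issued. For fixed $u$, the inner product $\langle\psi_{r'}|u\rangle$ is a sum of signs whose squared coefficients add up to at most $1/d$ in modulus. Its fourth absolute moment under uniform signs is therefore at most $3/d^2$. By the Cauchy--Schwarz inequality and \eqref{eq:bonami}, the conditional mean of $|\langle\psi_{r'}|u\rangle|^2$ is at most $81\sqrt3/d\le141/d$.

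The original process and $\P_1$ can be coupled so that they agree until a label is repeated or an improper verification is passed. Hence, for each $p$, they differ with probability at most
\begin{equation}\label{eq:tv}
\frac{Q^2}{L}+\frac{141\,Q}{d}.
\end{equation}

\noindent\emph{Step 2: averaging over the keys.}
Consider a run with label $r$. For $x\in\{0,1\}$, let $B_x$ be the set of the $d$ basis vectors $\ket{x,r,\cdot}$, and put
\[
\alpha_x=\frac1d\sum_{e\in B_x}\bra eM\ket e,\qquad\mu_x=\frac1d\sum_{e\in B_x}|Me|^2\ge|\alpha_x|^2,
\]
\[
n(p)=p\mu_0+(1-p)\mu_1,\qquad q(p)=|p\alpha_0+(1-p)\alpha_1|^2 .
\]
Write $\psi=\sum_e\gamma_es_ee$, with uniform signs $s_e$ and $\gamma_e^2\in\{p/d,(1-p)/d\}$. Averaging over the signs gives $\E|M\psi|^2=n$ and
\[
0\le\E|\bra\psi M\ket\psi|^2-q=\sum_{e<e'}\gamma_e^2\gamma_{e'}^2|M_{ee'}+M_{e'e}|^2\le\frac{2n}d .
\]
Under $\P_1$, given $p$ and the preceding transcript, a proper verification is thus passed with a probability between $q/n$ and $q/n+2/d$. Let $\P_2$ be the process in which this probability is exactly $q/n$, with all other transition probabilities unchanged. Then $\P_2(h\mid p)$ has the form \eqref{eq:factor}, with the three factors replaced by $q$, $n-q$ and $n$.

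By \eqref{eq:tv} and \eqref{eq:d}, the total variation distance between $\P_2$ and the original law of $(p,h)$ is at most $Q^2/L+143Q/d\le1/(2Q)$. Since $1/(2Q)\le\eps^2/2$ and $|I-R|\le Q$,
\begin{equation}\label{eq:transfer}
\E_2[(\hat p-p)^2]\le\eps^2,\qquad\E[I-R]\ge\E_2[I-R]-1 .
\end{equation}
Under $\P_2$, the quantity $I-R$ is the number of runs that do not end in a pass.

\medskip\noindent\emph{Step 3: the Fisher information is bounded by the loss.}
Let $p\in[1/4,3/4]$. We have
\[
n-q=p(\mu_0-|\alpha_0|^2)+(1-p)(\mu_1-|\alpha_1|^2)+p(1-p)|\alpha_0-\alpha_1|^2 .
\]
Thus $n$ and $n-q$ are nonnegative combinations of $p$, $1-p$ and $p(1-p)$. Any nonzero such combination $\ell$ satisfies $|\ell'|\le4\ell$ and $-\ell''\le11\ell$, and hence $-(\log\ell)''\le27$. For a run that ends in a pass,
\[
-(\log q)''\le\frac{2|\alpha_0-\alpha_1|^2}q\le11\,\frac{n-q}q .
\]
A proper verification is passed with conditional probability $q/n$. The expected contribution of the last term is therefore at most $11(n-q)/n$, which is eleven times the conditional probability of failure.

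For each seed, the likelihoods are finitely many polynomials in $p$ that sum to one. Away from the zeros of the nonzero ones, and hence for almost every $p\in[1/4,3/4]$,
\[
\E_2\big[(\partial_p\log\P_2(h\mid p))^2\,\big|\,p\big]
=\E_2\big[-\partial_p^2\log\P_2(h\mid p)\,\big|\,p\big]\le38\,\E_2[I-R\mid p].
\]
Let $\omega(p)=\cos^2(2\pi p)$ on $[1/4,3/4]$ and $\omega=0$ elsewhere. The derivative of $(p-\hat p)\,\omega(p)\P_2(h\mid p)$ has integral zero. Summing over $h$ and using \eqref{eq:transfer},
\[
\frac14=\int_0^1\omega\,\mathrm dp=-\E_2\big[(p-\hat p)(\omega'+\omega\,\partial_p\log\P_2)\big]
\le\eps\Big(2\pi+\sqrt{38\,\E_2[I-R]}\Big).
\]
For $\eps\le1/200$ this gives $\E_2[I-R]\ge1/(800\eps^2)$. Together with \eqref{eq:transfer}, it proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of (ii)]
Any accurate real-time protocol has $K\ge1$, so we may assume $\nq\ge3$, and then $L\ge d/2$. We may also assume $K\le L$, since otherwise the bound holds. Use the reservoirs of part (i), and stop the protocol when it announces $\hat y_2$.

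Stage $1$ has at most $K$ issues and $K$ verifications. All these verifications are improper, because the registers are discarded after round $1$. By Step~1, none is passed, except with probability at most
\[
\theta=K^2/L+141K/d\le143K^2/d .
\]
On the event that none is passed, no token of stage $2$ is issued. This event, and the value of $\hat y_2$ on it, are thus independent of $y_2$, which is uniform on $[-1,1]$. Hence $\eps^2\ge(1-\theta)/3$, so $\theta\ge1/2$. Since $d\ge2^{\nq/2-1}$ and in fact $\theta\ge1-3\eps^2\ge0.99$, we obtain
\[
K\ge\sqrt{0.99\,d/143}\ge2^{\nq/4}/21.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:small}}

\subsection{Proof of Theorem~\ref{th:multi}}\label{app:multi}

\begin{proof}
Every Hermitian $H$ of trace one equals $\Id/D+D^{-1}\sum_{P\ne\Id}\tr(PH)P$. Given the estimates up to time $t^-$, the matrix \eqref{eq:estimator} therefore has mean $\Tc_{t,t^-}(\hat\rho_{t^-})$. The error $\xi_t=\hat\rho_t-\Tc_{t,t^-}(\hat\rho_{t^-})$ is traceless and Hermitian, has conditional mean zero, and satisfies
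\[
\E\|\xi_t\|_2^2\le\frac{D^3}S\,\E\|\hat\rho_{t^-}\|_1^2 .
\]
Let $t_0=t$ and $t_{j+1}=t_j^-$, until $t_k=0$. Then
\[
\hat\rho_t-\rho_t=\sum_{j<k}\Tc_{t,t_j}(\xi_{t_j}).
\]
Read in order of increasing time, the summands are martingale differences, so they are orthogonal in mean square for the Hilbert--Schmidt inner product. Using $\|H\|_2\le\|H\|_1\le\sqrt D\|H\|_2$ and \eqref{eq:w},
\[
\E\|\hat\rho_t-\rho_t\|_1^2\le D\sum_{j<k}\E\|\Tc_{t,t_j}(\xi_{t_j})\|_2^2
\le\frac{D^5}S\Big(\sum_{j<k}w_{t-t_j}^2\Big)\max_{s<t}\E\|\hat\rho_s\|_1^2 .
\]
Let $\Lambda$ bound the sum in parentheses for all $t$, and take $S=\lceil4D^5\Lambda/\eps^2\rceil$. If the claimed error bound holds before time $t$, the maximum is at most $(1+\eps)^2\le4$, and the bound holds at time $t$. By induction, it holds at all times.

For $t^-=t-1$, we can take $\Lambda=4\tau/3$, and the cost is $S$. For the dyadic schedule, at most $J$ of the times $t_j$ are not divisible by $2^J$. The others are $2^J\ge\tau$ apart, so we can take $\Lambda=J+2$. For each of the $J+1$ possible lengths, the intervals $(t^-,t]$ of that length are disjoint. Hence at most $(J+1)S$ registers are in use in any round. As $D^5=32^{\nq}$, the stated costs follow.
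\end{proof}

\subsection{Proof of Theorem~\ref{th:qubit}}\label{app:qubit}

We use the following bound of \citet{braunstein1994}: any measurement of the pure state $e^{-\I\phi G/2}u$ has Fisher information about $\phi$ at most the variance of $G$ in $u$.

\begin{proof}
Let $\phi_1,\dots,\phi_\tau$ be independent uniform angles. For $s\le\tau$, let $\Tc_s$ apply $e^{-\I\phi_sX/2}$ to the first qubit, where $\Tc_1$ first resets the register to the all-zero state. Let all later channels be constant. This reservoir has washout time $\tau$, and
\[
y_t=\cos\Phi_t,\qquad\Phi_t=\phi_1+\dots+\phi_t,\qquad t\le\tau .
\]
Let $\boldsymbol s=\nabla_\phi\log\P(h\mid\phi)$ be the score of the transcript and $\Ic=\E[\boldsymbol s\boldsymbol s^\top]$ the averaged Fisher matrix.

Take $f\in\R^\tau$ with $f_1+\dots+f_t=1$, so that $f\cdot\nabla\Phi_t=1$. The function $f\cdot\nabla[(y_t-\hat y_t)\sin\Phi_t\,\P(h\mid\phi)]$ has integral zero over the torus. Summing over $h$ gives
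\[
\frac12=\E[\sin^2\Phi_t]=\E\big[(y_t-\hat y_t)(\cos\Phi_t+\sin\Phi_t\,f\cdot\boldsymbol s)\big]\le\eps\big(1+\sqrt{f^\top\Ic f}\big).
\]
Since $\eps\le1/4$, rescaling $f$ shows that
\begin{equation}\label{eq:fisher}
f^\top\Ic f\ge\frac{(f_1+\dots+f_t)^2}{16\,\eps^2}\qquad\text{for all }f\in\R^\tau,\ t\le\tau .
\end{equation}

We next bound the diagonal of $\Ic$. Fix all angles except $\phi_s$ and condition on the transcript before the rotations of round $s$. Neither its probability nor the resulting pure state $u$ depends on $\phi_s$. The round applies $e^{-\I\phi_sG/2}$, where $G$ is a sum of at most $K$ Pauli matrices on different registers. The remainder of the protocol is a measurement that does not depend on $\phi_s$. Hence $\Ic_{ss}\le K^2$. For a single-copy protocol, $u$ is a product state, the variances add, and $\Ic_{ss}\le K$.

Let $U$ be the $\tau\times\tau$ matrix with entries $U_{ts}=1/(t-s+\frac12)$. Its operator norm is at most $\pi$, because it is a section of the convolution on $\ell^2(\Z)$ with kernel $1/(k+\frac12)$, whose Fourier multiplier has modulus $\pi$. For $t\ge\tau/2$,
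\[
\sum_{s\le t}U_{ts}\ge\int_0^t\frac{\mathrm dx}{x+1/2}=\log(2t+1)\ge\log\tau .
\]
Apply \eqref{eq:fisher} to each of these rows and sum. This gives
\[
\frac\tau2\cdot\frac{\log^2\tau}{16\,\eps^2}\le\tr(U\Ic U^\top)\le\pi^2\tr\Ic .
\]
The bounds $\tr\Ic\le\tau K^2$ and $\tr\Ic\le\tau K$, together with $32\pi^2<316<18^2$, prove the first two claims.

For a feedback protocol, the law of the outcomes in round $s$, given the earlier transcript, depends only on $\phi_s$. The coordinates of $\boldsymbol s$ are then martingale differences, so $\Ic$ is diagonal. Taking $t=\tau$ and $f=(1,\dots,1)$ in \eqref{eq:fisher} gives $\tau K\ge\tau^2/(16\eps^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}

\begin{proof}
If $\nq=o(\log\tau)$, the dyadic bound in Theorem~\ref{th:multi} is $\tau^{o(1)}$. Otherwise, $\nq\ge c\log_2\tau$ along a subsequence, for some $c\in(0,1]$. Put $\tau'=\lfloor\tau^{c/29}\rfloor$. For large $\tau$ in the subsequence, $\nq\ge1+28\log_2(\tau'/\eps)$. Every reservoir with washout time $\tau'$ also has washout time $\tau$. Theorem~\ref{th:sqrt}(ii) thus gives a cost of at least $\sqrt{\tau'}/(1024\eps)$, which is not $\tau^{o(1)}$.
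\end{proof}

\end{document}
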